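# Logical Analysis of Data: When Is the Justifiable Classifier Unique?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier is justifiable, or a bi-theory, if its positive and its negative decisions all follow from rules supported by the data. Every data set has such a classifier. We call a data set *decisive* if it has only one, and we ask which samples of a given Boolean function are decisive for it. Although a correctly labelled new example can destroy decisiveness, we prove that every function which depends on all its variables has a unique minimal decisive sample, its *core*. The core is also the least sample from which all reasonable decision trees, or all weighted nearest neighbor rules, recover the function. We describe it explicitly and determine how large it can be. If the largest decision tree without a superfluous test has $W$ leaves, then the core has between $W$ and $W^{O(\min\{\log n,\sqrt{\log W}\})}$ points, and both terms in the exponent are best possible. Decisive data can be recognized, and optimally condensed, in polynomial time, whereas optimal condensation of arbitrary data is NP-hard.

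## 1 Introduction

A person affected by an automated decision may ask for the evidence behind it. Boros, Crama, Hammer, Ibaraki, Kogan and Makino [2] formalized this request within the Logical Analysis of Data [3]. They require every decision to follow from a conjunctive rule which some past case supports and no past case contradicts. The classifiers meeting this requirement are the *bi-theories*, and they include the usual decision trees and nearest neighbor rules.

The same person may go on to ask whether the opposite decision could have been justified equally well. In this paper we study the data sets for which this never happens. We ask, for a given target function, which examples must be on file for it to be the *only* justifiable classifier. To our knowledge, this question has not been considered before.

The rest of this section presents an example and discusses earlier work. Section 2 fixes the terminology. The results are stated in Section 3 and applied to some familiar functions in Section 4. Section 5 lists open problems, and Appendix A contains the proofs.

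### 1.1 An example

A lender approves an application when the applicant has a regular income ($x_1$) and offers either collateral ($x_2$) or a guarantor ($x_3$). Its policy is thus $f=x_1x_2\vee x_1x_3$. An auditor who does not know the policy is shown five files.

| File | $x_1$ | $x_2$ | $x_3$ | Approved |
|---|---|---|---|---|
| A | 1 | 1 | 0 | yes |
| B | 1 | 0 | 1 | yes |
| C | 0 | 1 | 0 | no |
| D | 0 | 0 | 1 | no |
| E | 1 | 0 | 0 | no |

A rule for approval that is supported by A must require $x_1$, because of C, and $x_2$, because of E. The other files are similar. Every rule for approval implies $x_1x_2$ or $x_1x_3$, and every rule for refusal implies $\overline x_1$ or $\overline x_2\overline x_3$. The auditor therefore has no choice but to arrive at $f$.

Now the lender adds a sixth file, the approved application $(1,1,1)$. This file agrees with the policy, but it supports the rule $x_2x_3$, which no file contradicts. The classifier "approve if any two conditions hold" has become justifiable as well.

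So additional correct evidence can make the conclusion less certain, and there is no obvious reason to expect a canonical choice of files. Yet exactly four sets of files force $f$, and each of them contains A–E. We shall see that this is a general phenomenon.

### 1.2 Decisive data

Call a data set *decisive* if it has exactly one bi-theory. Our question is the following.

**(Q)** Which samples of a Boolean function $f$ are decisive for $f$, and how small can they be?

Several earlier results are related to (Q). It is shown in [2, Theorem 3.1] that, when the positive examples are held fixed, there is a least set of negative examples which yields the same positive rules, and vice versa. In (Q) both classes vary, and the answer can be exponentially smaller than what these reductions leave of the truth table (Example 4.3). Satoh [11] studied a one-sided classifier which, in our terms, is the disjunction of all supported positive rules. He showed that it can represent any function with a number of cases polynomial in the DNF and CNF sizes. No such bound holds for (Q) (Example 4.2).

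For one fixed distance, smallest nearest neighbor representations of Boolean functions were studied by Hajnal, Liu and Turán [5] and by Anthony [1]. Anthony observes that a set of Boolean prototypes must contain every oppositely labelled neighbor of each of its members [1, Proposition 4.1]. Condition (e) of Theorem 3.1 below is a stronger closure property of this kind. Rohrer and Weber [8] prove that a Euclidean training set in general position has a unique smallest subset with the same nearest neighbor rule. Our uniqueness theorem compares all samples of a function and needs no genericity. Finally, (Q) is a teaching problem in the spirit of Goldman and Kearns [4], except that the admissible hypotheses depend on the sample.

## 2 Notations and definitions

### 2.1 Partially defined Boolean functions and bi-theories

Let $\mathbb B=\{0,1\}$ and $\mathbb V=\{1,\dots,n\}$, where $n\ge1$. Logarithms are to base 2 unless indicated otherwise. For $x\in\mathbb B^n$, the point $x^i$ is obtained by changing coordinate $i$, and $\{x,x^i\}$ is an *$i$-edge*. We identify terms with subcubes, and write $\operatorname{fix}(Q)$ for the set of variables fixed in a subcube $Q$. The smallest subcube containing $a$ and $b$ is $[a,b]$.

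A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\mathbb B^n$, the positive and the negative examples. We assume $T\cup F\neq\emptyset$. A *pattern* is a subcube which meets $T$ and misses $F$. A *co-pattern* meets $F$ and misses $T$. A Boolean function $f$ is a *bi-theory* of $(T,F)$ if its true set $T(f)$ is a union of patterns and its false set $F(f)$ is a union of co-patterns. The *closure* of $(T,F)$ is the pair $(T^+,F^+)$, where $T^+$ consists of the points lying in no co-pattern and $F^+$ of the points lying in no pattern.

A *reasonable decision tree* is grown by splitting each node that holds examples of both labels, using any variable which is not constant on those examples. Each leaf receives the label of its examples. A *weighted nearest neighbor rule* gives each point the label of a nearest example for a Hamming distance with positive weights, ties being resolved in favor of $T$. We use two results of [2].

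* For every pdBf, $T^+\cap F^+=\emptyset$ [2, Theorem 3.8].
* Every reasonable decision tree and every weighted nearest neighbor rule defines a bi-theory [2, Theorems 3.13, 3.16 and A.4, Lemma A.9]. In particular, bi-theories exist.

A *sample* of $f$ is a nonempty set $D\subseteq\mathbb B^n$, viewed as the pdBf $(D\cap T(f),D\cap F(f))$. It is *decisive for $f$* if $f$ is its only bi-theory.

### 2.2 Counterfactuals, sealed subcubes and essential trees

Fix a Boolean function $f$. An edge is *bichromatic* if $f$ differs at its two ends. A variable $i$ is *essential on* a subcube $Q$ if $Q$ contains a bichromatic $i$-edge. It is then essential on every larger subcube. The function is *nondegenerate* if all variables are essential on $\mathbb B^n$.

We call $b$ a *counterfactual* of $a$, and write $a\to b$, if $b$ is the only point of $[a,b]$ where $f$ differs from $f(a)$. Thus $b$ results from an inclusion-minimal change of $a$ which reverses the decision. The sets of changed variables are known as contrastive explanations [6]. We say that $y$ is *reachable* from $x$ if a sequence of zero or more such steps leads from $x$ to $y$.

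A subcube is *sealed* if no bichromatic edge has exactly one end in it. The whole cube is sealed, and so is every nonempty intersection of sealed subcubes. Hence each point $y$ lies in a smallest sealed subcube $S(y)$.

An *essential tree* for $f$ is a decision tree in which every inner node tests a variable essential on the subcube of that node. Any such tree can be grown further until $f$ is constant on each leaf. We denote by $W(f)$ the largest number of leaves of an essential tree. It is the size of the worst decision tree for $f$ that makes no superfluous test.

## 3 Main results

### 3.1 Decisive samples and counterfactuals

We first turn decisiveness into a closure property.

**Theorem 3.1.** *For a sample $D$ of $f$, the following are equivalent:*

(a) *$D$ is decisive for $f$;*

(b) *every reasonable decision tree for $D$ computes $f$;*

(c) *every weighted nearest neighbor rule for $D$ equals $f$;*

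(d) *the closure of $D$ is $(T(f),F(f))$;*

(e) *$D$ contains all counterfactuals of each of its points.*

A decisive sample can therefore be built by choosing one case, adding its counterfactuals, adding theirs, and so on. To understand the outcome we need the reachability relation of a directed graph on $2^n$ vertices. This relation turns out to be very simple, whatever the function.

**Theorem 3.2.** *For every $f$ and $y$, the points from which $y$ is reachable form a subcube, namely $S(y)$. From each of them, $y$ is reachable in at most $n(n+1)/2$ steps. For some functions and points, $(\frac1{16}-o(1))n^2$ steps are necessary.*

Consequently, $D$ is decisive for $f$ if and only if it contains every point $y$ for which $S(y)$ meets $D$.

### 3.2 The core

The next theorem answers the first half of (Q).

**Theorem 3.3.** *Every nondegenerate function $f$ has a decisive sample $K(f)$ which is contained in all its decisive samples. For $y\in\mathbb B^n$, the following are equivalent:*

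(a) *$y\in K(f)$;*

(b) *$y$ is reachable from every point;*

(c) *$y$ lies in no sealed subcube other than $\mathbb B^n$;*

(d) *some essential tree tests all $n$ variables on input $y$.*

We call $K(f)$ the *core* of $f$. That some point satisfies (d) is equivalent to a classical theorem on essential variables (see Salomaa [10]): in a nondegenerate function, one variable can be fixed so that all the others remain essential. Theorem 3.3 shows that the points satisfying (d), with their labels, determine the whole function, and that no decisive sample can omit any of them.

Nondegeneracy is only a normalization. A counterfactual step never changes an inessential variable. Hence the minimal decisive samples of any nonconstant function are obtained by taking the core on its essential variables and giving the other variables arbitrary constant values.

**Example 3.4.** For the lender of Section 1.1, the proper sealed subcubes are $\{000\}$ and $\{011,111\}$. The five remaining points form the core. The four decisive samples are obtained by adding neither, one or both of these subcubes.

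### 3.3 Decision trees and the size of the core

A decisive sample must meet every leaf of every essential tree, so it has at least $W(f)$ points. This bound is exact for conjunctions and for parity. In general, however, the core has to serve all essential trees at once. The next two theorems determine how much this can cost.

**Theorem 3.5.** *Let $f$ be nondegenerate and let $w=\log W(f)$. Then*
$$
w\;\le\;\log|K(f)|\;\le\;\min\bigl\{\,w\log(2n),\;\;3w^{3/2}+2w\log(2w)\,\bigr\}.
$$

The second upper bound does not involve the number of variables. Neither upper bound can be improved by more than a constant factor.

**Theorem 3.6.** *For all sufficiently large $n$ and every integer $d$ with $\log^2n\le d\le n^{1/3}$, there is a nondegenerate function $f$ of $n$ variables for which $w=\log W(f)$ satisfies*
$$
d\le w\le 9d\qquad\text{and}\qquad \log|K(f)|\ge \tfrac1{30}\,w\log n .
$$
*For $d=\lceil\log^2n\rceil$, this function also satisfies $\log|K(f)|\ge\frac1{90}w^{3/2}$.*

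In other words, the number of examples needed to force a function with $W(f)\le W$ is $W^{\Theta(\sqrt{\log W})}$ in the worst case.

### 3.4 Computational complexity

The definition of decisiveness ranges over all bi-theories, and condition (d) of Theorem 3.1 ranges over all $2^n$ points. Nevertheless, the property is easy to test.

**Theorem 3.7.**

(i) *Whether a pdBf with $m$ examples is decisive can be tested in $O(nm^3)$ time.*

(ii) *If it is decisive, a smallest subset of its examples with the same closure can be found in $O(nm^3)$ time. When the bi-theory is nondegenerate, this subset is its core.*

(iii) *Given DNFs of a nondegenerate function $f$ and of $\overline f$, or a decision tree for $f$, the core can be listed with polynomial delay.*

Decisiveness is needed in (ii), both for uniqueness and for tractability.

**Theorem 3.8.** *For an arbitrary pdBf, a smallest subset of the examples with the same closure need not be unique, and finding one is NP-hard.*

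## 4 Some explicit cores

Condition (d) of Theorem 3.3 makes cores easy to compute for functions built from independent parts.

**Proposition 4.1.** *If $g$ and $h$ are nondegenerate functions of disjoint sets of variables, then $K(\overline g)=K(g)$ and*
$$
K(g\wedge h)=\{(x,y)\in K(g)\times K(h)\mid g(x)=1\text{ or }h(y)=1\}.
$$

So the core of a read-once formula consists of the points at which every AND gate has at most one false input and every OR gate has at most one true input. These are the "reluctant" inputs familiar from the lower bounds of Saks and Wigderson [9] for randomized evaluation of game trees. The core extends this notion to all Boolean functions.

**Example 4.2.** Let $f_1=x_1$ and $f_n=\overline{x_n\wedge f_{n-1}}$. This function has a decision tree with $n+1$ leaves. If $K(f_{n-1})$ has $p$ false and $q$ true points, then $K(f_n)$ has $q$ false and $p+q$ true points. The sizes of the cores are thus the Fibonacci numbers $2,3,5,8,\dots$, and exponentially many examples are needed to force $f_n$.

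**Example 4.3.** Let $f=x_1\cdots x_k\vee y_1\cdots y_k$. Its core has $k^2$ false and $2k$ true points. By [2, Theorem 3.4], the one-sided reductions of the truth table keep both ends of every bichromatic edge, and so keep at least $2^k-1$ points.

## 5 Future research

We have shown that a Boolean function has a canonical least body of evidence which leaves no other classifier justifiable, and we have determined how large it can be in terms of $W(f)$. Some questions remain. What is the best constant in front of $w^{3/2}$? How many examples suffice if justifiable classifiers may disagree on an $\varepsilon$-fraction of the cube? How hard is it to find a smallest pdBf with a given closure, when its examples need not come from the original data?

## A Proofs of main results

### A.1 Decisive samples and counterfactuals

**Lemma A.1.** *Let $Q$ be a subcube of dimension $d$ and let $a\in Q$.*

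(i) *If $f$ is not constant on $Q$, then $Q$ contains a counterfactual of $a$.*

(ii) *If $a\to b$ and $a_i\ne b_i$, then $\{b,b^i\}$ is bichromatic.*

(iii) *If $i$ is essential on $Q$, then at most $d$ steps inside $Q$ lead from $a$ to a point whose $i$-th coordinate differs from $a_i$.*

*Proof.* For (i), take a point of $Q$ nearest to $a$ among those with the opposite value. For (ii), note that $b^i\in[a,b]\setminus\{b\}$.

For (iii), choose a bichromatic edge $\{q,q^i\}\subseteq Q$ with $q_i\ne a_i$. As long as the current point $u$ has $u_i=a_i$, the subcube $[u,q]$ contains this edge. By (i), it contains a counterfactual of $u$, which is strictly closer to $q$. We move to that point and repeat. This can happen at most $d$ times. □

**Proof of Theorem 3.1.** We show that each condition is equivalent to

(∗) $f$ is constant on every pattern and on every co-pattern of $D$.

Condition (∗) says that $F(f)\subseteq F^+$ and $T(f)\subseteq T^+$. Since $T^+\cap F^+=\emptyset$, it is equivalent to (d).

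If $a\in D$, $a\to b$ and $b\notin D$, then $[a,b]$ is a pattern or a co-pattern violating (∗). Conversely, suppose that $f$ is not constant on a pattern or co-pattern $Q$, and let $a\in Q\cap D$. By Lemma A.1(i), $Q$ contains a counterfactual of $a$, and this point cannot be in $D$. So (∗) is equivalent to (e).

Under (∗), every bi-theory $g$ has $T(g)\subseteq T(f)$ and $F(g)\subseteq F(f)$. Since a bi-theory exists, (a) follows. By the results quoted in Section 2.1, (a) implies (b) and (c).

It remains to derive (∗) from (b) and from (c). Let $Q$ be a pattern and $x\in Q$. We exhibit a reasonable tree and a nearest neighbor rule which accept $x$. Co-patterns are handled in the same way.

Along the path of $x$, the tree tests only variables of $\operatorname{fix}(Q)$. The subcube of each node on this path then contains $Q$, and with it a positive example from $Q$. If the node also holds a negative example, that example disagrees with $Q$ in a variable of $\operatorname{fix}(Q)$, and we test this variable. Off the path we grow the tree arbitrarily. The leaf of $x$ is positive.

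For the nearest neighbor rule, give weight $n+1$ to the variables of $\operatorname{fix}(Q)$ and weight $1$ to the others. All examples nearest to $x$ lie in $Q$, so they are positive. □

**Lemma A.2.** *For each $y$ there is a chain $\{y\}=Q_0\subset Q_1\subset\dots\subset Q_s=S(y)$ in which $Q_d$ arises from $Q_{d-1}$ by freeing one variable $i_d$, and $i_d$ is essential on $Q_d$. Moreover, every chain of this kind starting at $\{y\}$ stays inside $S(y)$.*

*Proof.* Suppose that $Q_{d-1}\subseteq S(y)$ and that $i_d$ is essential on $Q_d$. A bichromatic $i_d$-edge of $Q_d$ has an end in $Q_{d-1}$, so both its ends lie in $S(y)$. Hence $i_d$ is free in $S(y)$, and $Q_d\subseteq S(y)$. This proves the second statement.

A chain can be prolonged whenever its last member is not sealed. A maximal chain therefore ends in a sealed subcube which contains $y$ and lies inside $S(y)$. This subcube is $S(y)$. □

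**Proof of Theorem 3.2.** Suppose that $u\to v$ with $v\in S(y)$ and $u\notin S(y)$. Then $u_i\ne v_i$ for some $i\in\operatorname{fix}(S(y))$. By Lemma A.1(ii), the edge $\{v,v^i\}$ is bichromatic, although it has exactly one end in $S(y)$. This is impossible. So no step enters $S(y)$, and $y$ is not reachable from outside it.

Now take the chain of Lemma A.2. By Lemma A.1(iii), from any point of $Q_d$ we reach $Q_{d-1}$ in at most $d$ steps. So from any point of $S(y)$ we reach $y$ in at most $1+2+\dots+s\le n(n+1)/2$ steps.

For the lower bound, let $n$ be large, $p=\lfloor n/4\rfloor$ and $\ell=n-2p-2$. Write points as $(x,z)$, where $x$ consists of blocks $X_0,\dots,X_p$ of two bits each and $z\in\mathbb B^\ell$. For $1\le j\le p$, let $t_j$ be the term "$X_{j-1}=00$ and $X_j=11$". Let $g_0$ be the sum modulo 2 of the $t_j$ with $j$ even, and $g_1$ that of the $t_j$ with $j$ odd. Define
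$$
f(x,z)=\begin{cases}g_0(x)&\text{if }z=\mathbf 0,\\ g_1(x)&\text{if }z=\mathbf 1,\\ z_1\oplus\dots\oplus z_\ell&\text{otherwise.}\end{cases}
$$

Every step $(x,z)\to(x',z')$ has the following two properties.

1. *It changes at most two bits of $z$.* Otherwise $\{x\}\times[z,z']$ contains at least four points of each parity of the $z$-part. At most three of these points equal $(x',z')$ or have $z$-part $\mathbf 0$ or $\mathbf 1$. So $f$ takes both values on the remaining ones, a contradiction.

2. *If it changes $X_{j-1}$ to $00$, then it switches $t_j$ on, and $z'$ is $\mathbf 0$ for even $j$ and $\mathbf 1$ for odd $j$.* Since $x\ne x'$, Lemma A.1(ii) gives $z'\in\{\mathbf 0,\mathbf 1\}$. Thus $x'$ is a counterfactual of $x$ for the corresponding function $g_c$. The terms of $g_c$ have disjoint variables, so by minimality the step changes variables of only one term. It either switches that term on, or switches it off by changing one bit. In the second case the changed block becomes $01$ or $10$. The claim follows.

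Let $z^*$ have exactly two ones, and let $x^*$ have $X_0=\dots=X_{p-1}=00$ and $X_p=11$. Put $y=(x^*,z^*)$. We claim that $S(y)=\mathbb B^n$. All $z$-edges at $y$ are bichromatic, so all $z$-variables are free in $S(y)$. Suppose that some $x$-variable is fixed, and take the largest $j$ for which $t_j$ involves a fixed variable. Either $j=p$, or $X_j$ is entirely free. In both cases $S(y)$ contains a point satisfying $t_j$, and its $z$-part can be chosen to be $\mathbf 0$ or $\mathbf 1$ according to the parity of $j$. Changing a fixed variable of $t_j$ at that point changes $f$, a contradiction.

Hence $y$ is reachable from $(\mathbf 1,z^*)$. Consider any path between these points. For $1\le j\le p$, let $\tau_j$ be the index of the last step which changes $X_{j-1}$ to $00$. After this step $X_j=11$, so $\tau_{j+1}>\tau_j$ for $j<p$. Properties 1 and 2 then give $\tau_{j+1}-\tau_j\ge\ell/2$. The path has at least $(p-1)\ell/2=(\frac1{16}-o(1))n^2$ steps. □

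### A.2 The core

A *reading order* for $y$ is a linear order of $\mathbb V$ in which each variable is essential on the subcube obtained by fixing its predecessors as in $y$. Condition (d) of Theorem 3.3 says that $y$ has a reading order.

**Proof of Theorem 3.3.** Conditions (b) and (c) are equivalent by Theorem 3.2. A reading order, reversed, is the same thing as a chain from $\{y\}$ to $\mathbb B^n$ as in Lemma A.2. So (c) and (d) are equivalent. Let $K$ be the set of points satisfying these three conditions.

We show that $K\ne\emptyset$. This follows from the classical theorem mentioned in Section 3.2, but a direct argument is short. Choose $y$ with $S(y)$ of largest dimension, and suppose that $U=\operatorname{fix}(S(y))$ is not empty. For $\sigma\in\mathbb B^U$, let $f_\sigma$ be the function of the other variables obtained by fixing $U$ to $\sigma$. Let $\Sigma$ be the set of those $\sigma$ for which $f_\sigma$ equals the restriction of $f$ to $S(y)$. This set is not empty, and by nondegeneracy it is not all of $\mathbb B^U$. Hence some $\sigma\in\Sigma$ has a neighbor outside $\Sigma$.

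The subcube $Q$ which fixes $U$ to $\sigma$ is then not sealed. Let $y'\in Q$ agree with $y$ outside $U$. Since $\sigma\in\Sigma$, the chain from $\{y\}$ to $S(y)$ translates into a chain from $\{y'\}$ to $Q$. By Lemma A.2, $Q\subseteq S(y')$. The inclusion is strict because $Q$ is not sealed, and this contradicts the choice of $y$.

By (b), every counterfactual of a point of $K$ belongs to $K$. Also by (b), $K$ is contained in every nonempty set closed under counterfactuals. By Theorem 3.1, $K$ is the least decisive sample. □

**Proof of Proposition 4.1.** The functions $g$ and $\overline g$ have the same bichromatic edges, and so the same core.

A variable of $g$ which is essential for $g\wedge h$ on $Q\times Q'$ is essential for $g$ on $Q$, and likewise for $h$. Hence a reading order for $(x,y)$ restricts to reading orders for $x$ and for $y$. Its last variable gives a bichromatic edge at $(x,y)$, which rules out $g(x)=h(y)=0$.

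Conversely, let $x\in K(g)$, $y\in K(h)$ and, say, $g(x)=1$. Since $h$ is not identically zero, a reading order for $x$ followed by one for $y$ is a reading order for $(x,y)$. □

### A.3 Upper bounds on the size of the core

In this section $f$ is nondegenerate, $K=K(f)$, $W=W(f)$ and $w=\log W\ge1$. For $P\subseteq\mathbb V$, let $K[P]$ be the projection of $K$ on the variables of $P$.

The next proof describes a point by the few branches on which a potential is halved, a device familiar from mistake-bound learning [7]. The additional difficulty here is that the reading order is not part of the description.

**Lemma A.3.** *For every nonempty $P\subseteq \mathbb V$, we have $|K[P]|\le(2|P|)^w$.*

*Proof.* Write $W(R)$ for the value of $W$ on the restriction of $f$ to a subcube $R$. If $i$ is essential on $R$, then
$$W(R)\ge W(R\cap\{x_i=0\})+W(R\cap\{x_i=1\}).$$
For each such pair $(R,i)$, choose once and for all a value $c$ with $W(R\cap\{x_i=c\})\le W(R)/2$, and call it the *light value* of $i$ on $R$.

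Let $y\in K$ have reading order $\prec$. Put $R_0=\mathbb B^n$. Given $R_t$, let $i_{t+1}$ be the $\prec$-first variable of $P$ which is essential on $R_t$ and takes its light value in $y$. Obtain $R_{t+1}$ by fixing this variable to that value. If there is no such variable, stop, and put $r=t$ and $i_{r+1}=\infty$, a symbol following all variables. Each step at least halves $W(R_t)$, so $r\le w$.

Call $t\in\{0,\dots,r\}$ a *record* if $i_{t+1}$ follows all of $i_1,\dots,i_t$. Both $0$ and $r$ are records. We show that the sequence $(i_1,\dots,i_r)$ and the set of records determine $y$ on $P$.

The sequence determines $R_0,\dots,R_r$ and the values of $y$ on $i_1,\dots,i_r$. Let $j$ be any other variable of $P$, and let $t$ be the last record for which $j$ is essential on $R_t$. Such a record exists by nondegeneracy, and it is determined by our data.

We claim that $j\prec i_{t+1}$. This is clear if $t=r$. Otherwise let $t'$ be the next record. None of $i_1,\dots,i_{t'}$ follows $i_{t+1}$. If $j$ followed $i_{t+1}$, then $R_{t'}$ would fix only predecessors of $j$, and fix them as in $y$. So $j$ would be essential on $R_{t'}$, contrary to the choice of $t$. This proves the claim. By the choice of $i_{t+1}$, the bit $y_j$ is therefore the opposite of the light value of $j$ on $R_t$.

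Counting the descriptions gives
$$|K[P]|\le 1+\sum_{r=1}^{\lfloor w\rfloor}|P|^r2^{r-1}\le(2|P|)^{\lfloor w\rfloor}.\qquad\square$$

To remove the dependence on $n$, we shall describe each core point cheaply outside a small set $P$, and use Lemma A.3 inside $P$.

A *hinge* is a pair $(i,H)$, where $H$ is a subcube in which $i$ is free and all $i$-edges are bichromatic. Its *direction* is $i$, and its *scope* is $\operatorname{fix}(H)\cup\{i\}$.

**Lemma A.4.**

(i) *There is a family of at most $W^2/4$ hinges, called standard, such that every bichromatic $i$-edge lies in a standard hinge of direction $i$.*

(ii) *Let $(i,H)$ be a hinge, and let $H'$ arise from $H$ by freeing a variable $j$. If $(i,H')$ is not a hinge, then $j$ is essential on $H'$.*

*Proof.* (i) Fix an essential tree on whose leaves $f$ is constant. Take a true leaf and a false leaf whose terms conflict in exactly one variable $i$. Their other literals together define a subcube $H$, and $(i,H)$ is a hinge. There are at most $W^2/4$ such pairs. The leaves containing the two ends of a bichromatic $i$-edge form such a pair, and its hinge contains the edge.

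(ii) Some $i$-edge of $H'$ is not bichromatic. Changing coordinate $j$ turns it into an $i$-edge of $H$, which is bichromatic. The square formed by these two edges has an even number of bichromatic sides, so one of its $j$-edges is bichromatic. □

**Proof of Theorem 3.5.** By Lemma A.1(iii), if $K$ meets the subcube of an inner node of an essential tree, then it meets the subcubes of both children. So $K$ meets every leaf, and $|K|\ge W$. The first upper bound is Lemma A.3 with $P=\mathbb V$.

For the second upper bound, put
$$h=2^{\lceil\sqrt w\rceil}-1,\qquad \lambda=h\lfloor w\rfloor,$$
and fix an ordering of all hinges. For $y\in K$ we run the following procedure, starting with $Z_1=\mathbb V$. While $Z_s\ne\emptyset$, step $s$ selects a hinge $(i_s,H_s)$ with $i_s\in Z_s$. It lets $B_s$ be the part of its scope lying in $Z_s$, and puts $Z_{s+1}=Z_s\setminus B_s$. The hinge is selected as follows.

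* *Short step.* If some hinge has its direction in $Z_s$ and at most $\lambda$ variables of its scope in $Z_s$, select the first such hinge. This choice depends on $Z_s$ only.

* *Long step.* Otherwise, consider the subcube which fixes $Z_s$ as in $y$. By Theorem 3.3 it is not sealed. So there is a bichromatic $i$-edge, with $i\in Z_s$, one of whose ends agrees with $y$ on $Z_s$. Select a standard hinge of direction $i$ containing this edge. Append the hinge and the bit $y_i$ to a list. This entry determines $y$ on $B_s$.

In either case the scope of the selected hinge is disjoint from $Z_{s+1}$. Hence

(†) if $\operatorname{fix}(Q)\subseteq Z_{s+1}$, then $Q\cap H_s\ne\emptyset$ and $(i_s,Q\cap H_s)$ is a hinge.

*Claim 1. There are at most $w$ steps.*

Suppose there are $p$ steps. Consider the full binary tree which tests $i_p,i_{p-1},\dots,i_1$ in this order. At a node testing $i_s$, only variables of $Z_{s+1}$ have been fixed, so $i_s$ is essential there by (†). The tree is essential, and therefore $2^p\le W$.

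*Claim 2. If there are $q$ long steps, then $(h+1)^q\le W$. In particular, $q\le\sqrt w$.*

We grow an essential tree from a single node, treating the long steps from the last to the first. When step $s$ is treated, we replace every leaf by a tree with $h+1$ leaves and depth $h$ which tests only variables of $B_s$. Thus, just before step $s$ is treated, the subcube $Q$ of each leaf satisfies
$$\operatorname{fix}(Q)\subseteq Z_{s+1}\qquad\text{and}\qquad|\operatorname{fix}(Q)|\le(q-1)h.$$

To construct the replacement, start with the hinge $(i_s,Q\cap H_s)$ given by (†). Free variables of $B_s$ one at a time, for as long as this can be done while keeping a hinge. Let $(i_s,H)$ be the result, and let $C=\operatorname{fix}(H)\cap B_s$. Since $Q$ fixes no variable of $B_s$, we have $H\subseteq Q$.

The part of the scope of $(i_s,H)$ lying in $Z_s$ is $\{i_s\}\cup\operatorname{fix}(Q)\cup C$. It has more than $\lambda$ elements, because step $s$ is long. By Claim 1, $q\le\lfloor w\rfloor$, and so
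$$|C|\ge\lambda-(q-1)h\ge h.$$

At the leaf $Q$, test $h$ variables of $C$ in succession, continuing each time only along the branch which agrees with $H$. This produces $h+1$ leaves. When a variable $j$ is tested, the current subcube contains the subcube obtained from $H$ by freeing $j$. By the choice of $H$ and Lemma A.4(ii), $j$ is essential on it. So the tree remains essential, and Claim 2 follows.

We can now count. By Claim 2 and Lemma A.4(i), the number of possible lists is at most
$$(1+W^2/2)^{\sqrt w}\le 2^{2w^{3/2}}.$$
The list determines the whole run of the procedure, because $Z_s$ alone determines whether step $s$ is short and, if it is, which hinge is selected. So the list determines the union $P$ of the sets $B_s$ over the short steps, and it determines $y$ outside $P$.

By Claim 1, $|P|\le\lambda w\le2^{\sqrt w+1}w^2$. By Lemma A.3, or trivially if $P=\emptyset$, at most $(2^{\sqrt w+2}w^2)^w$ core points share one list. Altogether,
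$$\log|K|\le2w^{3/2}+w\bigl(\sqrt w+2+2\log w\bigr)=3w^{3/2}+2w\log(2w).\qquad\square$$

### A.4 Functions with large cores

**Proof of Theorem 3.6.** Put
$$k=2^d,\qquad r=\lfloor\tfrac12\log_3n\rfloor-1,\qquad s=\lceil4\log(4n)\rceil.$$
Choose $k$ terms at random. Independently for each term and each variable, the variable is absent, uncomplemented or complemented, with probability $1/3$ each. We claim that the following properties hold with probability tending to 1, uniformly in $d$.

1. *Every variable occurs in some term.* The failure probability is at most $n3^{-k}$.

2. *Any two terms conflict in at least two variables.* Two terms conflict in a given variable with probability $2/9$. The failure probability is at most $k^2n(7/9)^{n-1}$.

3. *For any $r-1$ or fewer terms, any two other terms conflict in a variable absent from all of the former.* It suffices to consider exactly $r-1$ terms. A given variable is suitable with probability $2\cdot3^{-(r+1)}\ge2/\sqrt n$. The failure probability is at most $k^{r+1}e^{-2\sqrt n}$, which tends to 0 since $d\le n^{1/3}$.

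4. *Every subcube with $4d$ fixed variables meets fewer than $s$ of the terms.* A given subcube of this kind meets a given term with probability $(2/3)^{4d}\le4^{-d}$. The failure probability is at most $(2n)^{4d}(k4^{-d})^s\le2^{-4d}$.

Fix terms with all four properties, and let $f$ be their disjunction. By property 2,

(‡) if $x$ satisfies a term $t$ and $i$ occurs in $t$, then $f(x^i)=0$.

Together with property 1, this shows that $f$ is nondegenerate. It also shows that a subcube of $T(f)$ meets only one term, so that $W(f)\ge k$ and $w\ge d$.

*Essential trees are small.* Consider a node at depth $4d$ of an essential tree. By property 4, fewer than $s$ terms meet its subcube. Every variable tested at or below this node occurs in a term which meets the current subcube. One of the two branches of the test excludes that term, and we mark one such branch at each test. A path from the node to a leaf uses fewer than $s$ marked branches, and is determined by the depths at which it uses them. So there are at most $(n+1)^s$ leaves below the node. Hence $W(f)\le2^{4d}(n+1)^s$, and
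$$w\le4d+(4+o(1))\log^2n\le9d. \tag{1}$$

*The core is large.* For an ordering $\pi$ of the terms, define a point $y(\pi)$ by giving each variable the value required by the first term in which it occurs.

Let $Q\neq\mathbb B^n$ be a subcube containing $y(\pi)$. Let $t$ be the first term which involves a variable of $\operatorname{fix}(Q)$, and let $i$ be such a variable. All variables of $\operatorname{fix}(Q)$ occurring in $t$ received their values from $t$. So some $x\in Q$ satisfies $t$. By (‡), the edge $\{x,x^i\}$ is bichromatic, and $Q$ is not sealed. Thus $y(\pi)\in K(f)$ by Theorem 3.3.

Suppose that two orderings first differ at position $j\le r$. By property 3, their $j$-th terms conflict in a variable absent from the $j-1$ common earlier terms. The two orderings therefore give different points. Hence
$$|K(f)|\ge k(k-1)\cdots(k-r+1)\ge(k/2)^r.$$
Since $1/(2\log3)>0.31$, we obtain for large $n$
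$$\log|K(f)|\ge r(d-1)\ge0.3\,d\log n\ge\tfrac1{30}w\log n.$$
If $d=\lceil\log^2n\rceil$, then (1) gives $w\le(8+o(1))\log^2n$. So $\log n\ge\sqrt w/3$, and the last assertion follows. □

### A.5 Computational complexity

For a point $a$ and a subcube $L$, let $a_L$ be the point of $L$ nearest to $a$. It belongs to $[a,x]$ for every $x\in L$.

**Proof of Theorem 3.7.** (i) Build any reasonable tree for the set $D$ of examples. It has at most $m$ leaves and computes a bi-theory $f$. So $D$ is decisive if and only if $f$ satisfies condition (∗) from the proof of Theorem 3.1. For each $a\in D$ and each leaf $L$ of the opposite label, check whether $[a,a_L]$ contains an example of that opposite label.

If a check fails, then $[a,a_L]$ is a pattern or co-pattern violating (∗). Conversely, let a pattern or co-pattern $Q$ violate (∗), and let $a\in Q\cap D$. Then $Q$ meets a leaf $L$ of the opposite label, so $[a,a_L]\subseteq Q$ and this check fails. There are at most $m^2$ checks, and each takes $O(nm)$ time.

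(ii) By Theorem 3.1, the subsets of $D$ with the same closure are its nonempty subsets closed under counterfactuals. Since $D$ itself is closed, Lemma A.1(i) shows that, for $a,b\in D$ of opposite labels, $a\to b$ holds exactly when $[a,b]$ contains no other example labelled like $b$. So the directed graph on $D$ can be built in $O(nm^3)$ time. We return a smallest strongly connected component with no outgoing arc. If $f$ is nondegenerate, this is $K(f)$ by Theorem 3.3.

(iii) A decision tree yields DNFs of $f$ and $\overline f$, so suppose these are given. A variable $i$ is essential on $Q$ exactly when some term of $f$ and some term of $\overline f$ both meet $Q$ and conflict only in $i$. This can be tested in polynomial time.

Repeatedly fix one variable so that all remaining free variables stay essential. This is always possible: take the first variable of a reading order for a core point of the current restriction, with its value at that point. A suitable choice can thus be found by trying at most $2n$ possibilities. We end with a point that has a reading order, and so belongs to $K(f)$.

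The counterfactuals of a point $a$ can also be found in polynomial time. Take as candidates the points $a_L$, where $L$ ranges over the terms of the opposite label. Every counterfactual is a candidate. By Lemma A.1(i), a candidate $b$ is a counterfactual exactly when $[a,b]$ contains no other candidate.

By Theorem 3.3, the points reachable from a core point are exactly those of $K(f)$. A breadth-first search, which keeps the discovered points in a trie and outputs each point when it is expanded, lists them with polynomial delay. □

**Proof of Theorem 3.8.** Let $N$ be a nonempty finite set. We use a variable $x_0$ and variables $x_i$ for $i\in N$. Write $(c,Z)$ for the point with $x_0=c$ and with $Z=\{i\in N\mid x_i=0\}$. Let
$$f=x_0\oplus\bigwedge_{i\in N}x_i,\qquad D_0=\{(c,Z)\mid c\in\mathbb B,\ |Z|\le1\}.$$
The counterfactuals of $(c,\emptyset)$ are its neighbors. Those of $(c,\{i\})$ are $(1-c,\{i\})$ and $(c,\emptyset)$. So $D_0$ is decisive for $f$. Its negative examples are $(1,\emptyset)$ and the points $(0,\{i\})$.

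For a family $\mathcal Y$ of subsets of $N$, each of size at least two, let $D(\mathcal Y)$ consist of $D_0$ and the positive examples $(1,Y)$ with $Y\in\mathcal Y$. We compute its closure.

The co-patterns of $D_0$ lie in $F(f)$, so the new examples destroy none of them. Hence $T^+=T(f)$. A new pattern must contain a new example. Thus a false point $x$ lies in a pattern exactly when $[x,(1,Y)]$ contains no negative example for some $Y\in\mathcal Y$. This never holds for $x=(1,\emptyset)$. For $x=(0,Z)$, the interval consists of the points $(c,Z')$ with $Z\cap Y\subseteq Z'\subseteq Z\cup Y$, so the condition is $|Z\cap Y|\ge2$. Therefore
$$F^+=F(f)\setminus\{(0,Z)\mid |Z\cap Y|\ge2\text{ for some }Y\in\mathcal Y\}.$$
So two families give the same closure exactly when their members cover the same two-element subsets of $N$.

Next, let $D'\subseteq D(\mathcal Y)$ have the same closure as $D(\mathcal Y)$. We show that $D_0\subseteq D'$. Since $T^+$ is not the whole cube, $D'$ contains a negative example, which lies in $D_0$. Suppose that a bichromatic edge within $D_0$ has exactly one end in $D'$. Then this edge is a pattern of $D'$ containing a point of $F^+$, or a co-pattern of $D'$ containing a point of $T^+$, which is impossible. The bichromatic edges within $D_0$ connect it, so $D_0\subseteq D'$.

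Finally, take an instance of the NP-hard set covering problem, given by nonempty sets $S_1,\dots,S_q$ with union $U$. Add two new elements $\alpha$ and $\beta$, and put
$$N=U\cup\{\alpha,\beta\},\qquad\mathcal Y=\{U\cup\{\beta\}\}\cup\{S_j\cup\{\alpha\}\mid1\le j\le q\}.$$
A subfamily covers the same pairs as $\mathcal Y$ exactly when it contains $U\cup\{\beta\}$ and its sets $S_j$ cover $U$. So the smallest subsets of $D(\mathcal Y)$ with the same closure correspond bijectively to the minimum covers of $U$. Both assertions follow. □
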